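# On an Exponential Advantage of Predictive Coding over Backpropagation at Large Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) is a local learning rule in which neural activities relax before the weights change. Existing theory for large networks finds that PC reduces to backpropagation (BP) or to a preconditioned version of it. We prove that PC can instead be exponentially faster. For nonlinear residual networks with zero-initialised branches, we give a stable, feature-learning infinite width and depth limit in which inference moves the activities by order one. In this regime, PC followed by readout training learns every Lipschitz Gaussian single-index model whose labels carry first-order information about the index. The number of samples is linear in the input dimension $D$ and independent of width and depth. For an explicit task with two sinusoidal outputs, PC needs $\mathrm{poly}(D)$ updates. At the same gradient precision, BP needs $e^{\Omega(D)}$ updates for every architecture, initialisation and optimiser, and for every loss that is additive over the labels. The separation covers the usual unit-precision energy when depth is proportional to width.

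## 1. Introduction

Why would a brain use predictive coding (PC) if it could use backpropagation (BP)? One answer is that PC needs only local information (Rao & Ballard, 1999; Whittington & Bogacz, 2017). Song et al. (2024) proposed a stronger one: letting activities settle before plasticity makes learning better. The theory supporting this proposal mainly concerns linear networks, where PC escapes certain saddles faster (Innocenti et al., 2024) and reduces interference (Oliviers et al., 2026).

Innocenti, Achour & Bogacz (2026) cast doubt on whether such benefits survive at scale. For linear residual networks of width $N$ and depth $L$, they found that PC converges to BP when $N\gg L$ under every stable feature-learning parameterisation in their family. They also found that the fast saddle regime is unstable. They left open whether some other stable regime keeps PC different from BP. This raises a sharper question:

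***Is there a regime, stable in both width and depth, in which PC efficiently learns something that BP cannot?***

We show that there is. In a nonlinear network, the label displaces each neuron during inference and so changes the slope at which that neuron learns. The weight update then depends nonlinearly on all the labels together, and it can detect structure that no sum of per-label gradients reveals.

Section 2 defines the model and Section 3 derives its limit. Section 4 gives the learning guarantee for PC, and Section 5 gives the lower bound for BP. Related work and all proofs are in Appendix A.

### 1.1 Summary of contributions

- We prove that nonlinear PC, with all layers trained, has an infinite width and depth limit that is not BP (Theorem 1). In this limit PC extracts $\mathbb E[x\mid y]$ from the data, whereas BP extracts only $\mathbb E[xy^\top]$ (Theorem 2).
- We prove that PC followed by readout training reaches arbitrarily small test error on a broad class of single-index models, uniformly in width and depth (Theorem 3).
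- We prove an exponential lower bound for BP on one such model (Theorem 4). To our knowledge, the resulting separation (Corollary 1) is the first superpolynomial one between the two algorithms that holds against all architectures and optimisers.

## 2. Background

General notation is in §A.1.

### 2.1 Predictive coding networks

Examples are pairs $(x,y)\in\mathbb R^D\times[-1,1]^C$ with $\mathbb E[xx^\top]\preceq I$. The number of outputs $C$ is fixed, and $\bar x=(1,x)$. The network is
$$
h^1=W\bar x,\qquad h^{\ell+1}=h^\ell+\tfrac1{NL}V^\ell\phi(h^\ell),\qquad f(x)=\tfrac1N A^\top\phi(h^L), \tag{1}
$$
with $h^\ell\in\mathbb R^N$ and parameters $\theta=(W,V^1,\dots,V^{L-1},A)$. We assume that $|\phi|\le2$, $|\phi'|\le1$ and $\phi'$ is 1-Lipschitz.

**PC energy.** For activities $z^1,\dots,z^L$, the prediction errors are
$$
e^1=z^1-W\bar x,\qquad e^{\ell+1}=z^{\ell+1}-z^\ell-\tfrac1{NL}V^\ell\phi(z^\ell),\qquad \mu=y-\tfrac1NA^\top\phi(z^L).
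$$
With hidden-layer precision $\Pi$, the energy is
$$
\mathcal F(z,\theta)=\tfrac12|\mu|^2+\tfrac\Pi2\sum_{\ell=1}^L|e^\ell|^2. \tag{2}
$$

**PC inference and learning.** Inference finds a stationary point of $\mathcal F$ in $z$, called an equilibrium. With $p^\ell=\Pi Ne^\ell$, the local weight update at equilibrium is
$$
U(\theta;x,y)=\Big(p^1\bar x^\top,\ \big(p^{\ell+1}\phi(z^\ell)^\top\big)_{\ell<L},\ \phi(z^L)\mu^\top\Big). \tag{3}
$$
This is minus the gradient of $\mathcal F$ for the norm
$$
\|\theta\|^2=\tfrac1N|W|_F^2+\tfrac1{N^2L}\sum_\ell|V^\ell|_F^2+\tfrac1N|A|_F^2 .
$$
Training uses fresh batches of size $M\ge1$:
$$
\theta_{k+1}=\theta_k+\eta\Big(\frac1M\sum_{j=1}^MU(\theta_k;x_{kj},y_{kj})+\zeta_k\Big),\qquad \mathbb E\|\zeta_k\|^2\le\tau^2. \tag{4}
$$
The errors $\zeta_k$ may be random or adversarial. They model noise, rounding or incomplete inference.

### 2.2 Parameterisation

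In terms of the weights $V^\ell/\sqrt{NL}$, Eqs. 1 and 4 use branch multiplier $1/\sqrt{NL}$, output multiplier $1/N$ and learning rate $\eta N$. These are the width and depth scalings of Innocenti et al. (2026). We omit their input factor $1/\sqrt D$ and start the branches at $V^\ell=0$, as in Zhang et al. (2019).

The initial rows $\xi_i=(a_i,w_i)$ of $(A,W)$ are i.i.d. from a law $\rho$ with $a_i\in[-1,1]^C$. We call $\xi_i$ the *type* of neuron $i$. The initialisation may also be perturbed by an error of mean square at most $\tau^2$.

The strength of inference is governed by
$$
\lambda=\frac{L}{\Pi N}.
$$
The value $\lambda=0$ is BP on the squared loss. The usual choice $\Pi=1$ gives $\lambda=L/N$, which vanishes when $N\gg L$. We study $\lambda>0$. It is held fixed either by scaling $\Pi\propto L/N$, or by keeping $\Pi=1$ and taking $L\propto N$.

## 3. A Stable Limit of PC That Is Not BP

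The *mean-field equations* index neurons by their types, replace averages over neurons by integrals against $\rho$, and replace Eq. 4 by $\dot\theta=\mathbb E\,U(\theta;x,y)$. For $L=\infty$, averages over layers also become integrals (§A.3).

> **Theorem 1 (Infinite width and depth limit).** For every $T>0$ there are $\lambda_0,K>0$, depending only on $T$ and $C$, such that the following holds for $0\le\lambda\le\lambda_0$.
>
> (a) For each $L\in\mathbb N\cup\{\infty\}$, the mean-field equations have a unique solution $\vartheta_L$ on $[0,T]$ with bounded $a$ and $V$. With $\vartheta_\infty$ evaluated at depths $\ell/L$, we have $\|\vartheta_L(t)-\vartheta_\infty(t)\|\le K/L$.
>
> (b) Let $\bar\theta(t)$ be $\vartheta_L(t)$ evaluated at the sampled types. For all $N,L,M$ and $\eta$,
> $$\mathbb E\min\Big\{1,\max_{k\eta\le T}\|\theta_k-\bar\theta(k\eta)\|^2\Big\}\le K\Big(\frac1N+\eta^2+\frac{\eta D}M+\tau^2\Big).$$
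>
> At each time, the same bounds hold in mean square over $x$ for the features $h^\ell$ and the predictions $f$.

Training is therefore stable in width and depth, with no condition on their ratio. Inference is also well behaved.

> **Proposition 1 (Inference).** Suppose the entries of $A$ and $V^\ell$ are bounded by $B$ and $0<\lambda\le\lambda_0(B,C)$. Then the equilibrium is unique and minimises $\mathcal F$. Started from the forward pass, the local iteration $z\leftarrow z-(c/\Pi)\nabla_z\mathcal F$ brings $p$ within root-mean-square distance $Ke^{-c'n/L^2}$ of equilibrium in $n$ steps. The constants depend only on $B$ and $C$.

When there is no other source of error, $KL^2\log(2NLD/\tau)$ inference steps per example suffice for Theorem 1(b), for any $0<\tau\le1$ (§A.4).

### 3.1 PC performs inverse regression

From now on we fix the following setting.

**Setting S.** The activation is an ELU capped from above: $\phi(z)=e^z-1$ for $z\le0$, $\phi(z)=z$ on $[0,1]$, and $\phi(z)=2-e^{1-z}$ for $z\ge1$. A neuron starts with readout $a=\alpha$, bias $\beta$ and zero input weights, where $\xi=(\alpha,\beta)$ is uniform on $[-1,1]^{C+1}$. We take $0<\lambda\le\lambda_0$, where $\lambda_0$ is a small constant depending only on $C$.

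Let $g(\alpha)\in\mathbb R^D$ be the initial velocity of the input weights of the neuron $(\alpha,0)$ in the mean-field equations. It does not depend on $L$.

> **Theorem 2 (Directions found by PC and BP).** In Setting S, let $\mathbb Ex=0$. For every $\lambda\in(0,\lambda_0]$, the vectors $g(\alpha)$ span the smallest subspace that contains $\mathbb E[x\mid y]$ almost surely. For BP ($\lambda=0$), they span the column space of $\mathbb E[xy^\top]$. In both cases, if this space is $\{0\}$, the mean-field input weights stay at zero.

The first space is the one estimated by sliced inverse regression (Li, 1991). It appears because the equilibrium error of the neuron $(\alpha,0)$ is
$$
p=\alpha\cdot\mu+\mathbf 1_{\{\alpha\cdot\mu<0\}}\sum_{k\ge2}\frac{k^{k-1}}{k!}\lambda^{k-1}(\alpha\cdot\mu)^k. \tag{5}
$$
BP keeps only the first term. Changing the loss or preconditioning the output error would still leave $p$ linear in $\alpha$. The limit is therefore not BP on this network for any loss.

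> ***Takeaway 1:*** *At fixed $\lambda$, nonlinear PC has a stable infinite width and depth limit in which it responds to all joint moments of the labels.*

## 4. What PC Can Learn

In a *single-index model*, $x\sim\mathcal N(0,I_D)$ and $y$ depends on $x$ only through $s=u\cdot x$, for an unknown unit vector $u$. We assume that each coordinate of $F(s)=\mathbb E[y\mid s]$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.

Let $\gamma\in(0,1]$ be any lower bound on $\max_\alpha|g(\alpha)|$. By Theorem 2, such a bound exists exactly when $\mathbb E[s\mid y]$ is not almost surely zero. The maximum depends only on $\lambda$ and the law of $(s,y)$.

*Two-phase PC* runs Eq. 4 on all layers for $n_1$ steps. It then takes $n_2$ steps on the readout alone, with $z=h$. The second phase is what Eq. 3 does when inference is skipped, since the hidden errors are then zero.

> **Theorem 3 (Learning uniformly in width and depth).** In Setting S, let $\epsilon\in(0,1)$ and $Q=2\Lambda/(\gamma\epsilon)$. There are $K=K(C)$ and a schedule $(\eta,n_1,n_2)$, determined by $C,D,\gamma$ and $Q$, with
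> $$n_1+n_2\le D\,Q^K$$
> and the following property. For every depth $L\ge1$, width $N\ge Q^K$, batch size $M\ge1$ and error level $\tau\le Q^{-K}$, two-phase PC achieves
> $$\mathbb E_x|f(x)-F(s)|^2\le\epsilon$$
> with probability at least $1-\epsilon$.

With $M=1$ this is online learning from $DQ^K$ samples. The first phase learns features: in every layer, a fraction of the neurons acquires a slope along $u$, and neither the fraction nor the slope shrinks with $N$ or $L$ (Lemma 3).

> ***Takeaway 2:*** *Whenever $\mathbb E[s\mid y]\neq0$, one schedule learns the target at every depth and every large enough width, from a number of samples linear in $D$.*

## 5. What BP Cannot Learn

**The beat task.** Fix $\omega\ge1$ and draw a hidden vector $v\sim\mathcal N(0,I_D/D)$. Examples are
$$
x\sim\mathcal N(0,I_D),\qquad y=\big(\cos(\omega\,v\cdot x),\ \sin((\omega+1)\,v\cdot x)\big). \tag{6}
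$$
The risk of a predictor is $\mathbb E|f(x)-y|^2$. For large $\omega$ and $D$, the zero predictor has risk close to 1.

**BP learners.** A BP learner runs for $n$ steps. At each step it chooses the parameters of an arbitrary model and a loss of the form
$$
\mathcal L_1(\theta;x,y_1)+\mathcal L_2(\theta;x,y_2).
$$
These choices may be any randomised function of the gradients received so far. The learner then receives the gradient averaged over $M\le\infty$ fresh examples, plus an error $\zeta_k$. Each $\nabla\mathcal L_j$ has norm at most $G$, or is clipped to that norm, in any fixed Euclidean norm. At the end the learner outputs any predictor.

This covers every architecture, initialisation and layerwise schedule, and optimisers such as momentum and Adam. It covers the squared, cross-entropy, absolute and Huber losses, and any preprocessing of each label separately.

> **Theorem 4 (Lower bound for BP).** Let $\delta_*=e^{-c\min(\omega^2,D)}$. The probability that a BP learner reaches risk at most $0.99$ on the beat task is at most
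>
> (a) $K(1+nG/\sigma)(\delta_*+M^{-1/2})$, if the $\zeta_k$ are independent $\mathcal N(0,\sigma^2I)$;
>
> (b) $K(1+nG/\tau)\,\delta_*+2n\,e^{-M\tau^2/(128G^2)}$, for some choice of errors with $\|\zeta_k\|\le\tau$.
>
> The constants $c,K>0$ are absolute.

### 5.1 Exponential separation between PC and BP

Each output in Eq. 6 oscillates too quickly to give a useful gradient. Their product, however, contains a slow beat:
$$
2y_1y_2=\sin(v\cdot x)+\sin((2\omega+1)\,v\cdot x).
$$
The quadratic term of Eq. 5 forms this product. It gives $\gamma\ge\lambda/10$, however large $\omega$ is.

> **Corollary 1 (Exponential separation).** Consider the beat task with $\omega=\sqrt D$. Let $0<\lambda\le\lambda_0$, $\epsilon\in(0,1)$ and $P=(D/(\lambda\epsilon))^K$, for suitable absolute constants $K,c>0$.
>
> **PC.** For every $L\ge1$, $N\ge P$, $M\ge1$ and all errors with $\tau\le1/P$, two-phase PC in Setting S reaches risk $\epsilon$ within $P$ updates, with probability at least $1-\epsilon-2e^{-cD}$.
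>
> **BP.** Suppose $n,G,P\le e^{cD}$. Every BP learner reaches risk $0.99$ with probability at most $Ke^{-cD}$ in each of two cases:
> - the batch size is $M\ge128DG^2P^2$ and the errors are worst-case of size $1/P$;
> - the batch size is $M=\infty$ and the errors are Gaussian with $\sigma\ge e^{-cD}$.

The usual energy, with $\Pi=1$, is covered whenever $N\ge(D/\epsilon)^{2K}$ and $N^{1-1/(2K)}\le L\le\lambda_0N$. This range includes networks with $N/L\to\infty$.

> ***Takeaway 3:*** *At the same gradient precision and batch size, PC can need polynomially many updates where BP needs exponentially many.*

## 6. Discussion

### 6.1 Summary

We identified a stable feature-learning limit of nonlinear PC, characterised the input directions that it first finds, and proved that it learns a task that is exponentially hard for BP.

### 6.2 Implications

Stability at scale does not force PC to become BP. This answers the question of Innocenti et al. (2026) about other stable regimes. It is consistent with their convergence result, which concerns linear networks as $\lambda\to0$.

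Similar gradients also need not imply similar ability to learn. Corollary 1 allows $\lambda$ to be polynomially small, so that the higher terms of Eq. 5 are a vanishing correction. On the beat task, that correction carries the usable signal.

### 6.3 Limitations and future directions

**Initialisation and inference strength.** We assume branches initialised at or near zero, and Setting S also assumes small input weights. Standard Gaussian branches are not covered. Nor is large $\lambda$, for which inference may have several equilibria.

**Training schedule.** Theorem 3 ends with a readout phase. We do not prove that continuing to train all layers also reaches small error.

**Scope of the lower bound.** Theorem 4 needs some gradient error and a large batch. A restriction of this kind is unavoidable when all architectures are allowed (Abbe et al., 2021). The theorem does not cover methods that revisit a batch, or losses designed to multiply different labels. Either could imitate the mechanism that PC obtains from inference.

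**Natural data.** The task is constructed and our exponents are not optimised. We make no empirical claim about natural tasks.

# A. Appendix

## A.1 General notation

The positive constants $K$ and $c$ may change from line to line. They depend only on $C$, and in §A.3–A.4 also on the stated bound $B$ or horizon $T$. They never depend on $N,L,D,M$ or $\lambda$. We always take $\lambda\le1/2$.

Neurons are indexed by a probability space $(\Omega,\rho)$. This is either the space of types or $\{1,\dots,N\}$ with the uniform measure. The symbol $|\cdot|$ denotes a Euclidean norm, and $\|\cdot\|$ the norm of $L^2(\rho)$ or $L^2(\rho\otimes\rho)$. A kernel acts by $V\psi(i)=\int V(i,j)\psi(j)\,d\rho(j)$. Its adjoint is $V^*$, and its operator norm is at most $\|V\|$.

For a layered field, $\|p\|^2=\frac1L\sum_\ell\|p^\ell\|^2$. For parameters, $\|\theta\|^2=\|w\|^2+\frac1L\sum_\ell\|V^\ell\|^2+\|a\|^2$, as in §2.1. We call $\theta$ *$B$-regular* if $|a|\le B$ and $|V^\ell|\le B$ everywhere. The prefix $\Delta$ denotes a difference between two objects being compared.

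## A.2 Related work

**Scaling limits of PC.** Besides Innocenti et al. (2026), the closest work is Ishikawa et al. (2025). At fixed depth, their output precision of order $N$ corresponds to our fixed $\lambda$, so this width scaling is theirs. They derived stable exponents by a one-step expansion and found a Gauss–Newton-like preconditioner in linear networks. We add the depth scaling, convergence of the nonlinear training trajectory, and the consequences for learnability. Our convergence proof follows the coupling method of Mei et al. (2018) and Nguyen & Pham (2023). Using errors as coordinates is due to Goemaere et al. (2025).

**Comparisons of PC with BP.** Earlier advantages concern saddles (Innocenti et al., 2024), target alignment (Song et al., 2024; Oliviers et al., 2026), and stability and convergence to fixed points (Mali et al., 2024). They compare the two rules on a given network. Our $\lambda$ plays the role of the nudging strength of Scellier & Bengio (2017). In that literature, the terms that we exploit are usually treated as a bias to be cancelled (e.g. Kerjan et al., 2026).

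**Label transformations.** The condition $\mathbb E[s\mid y]\ne0$ says that the generative exponent of Damian et al. (2024) is one. Updates that are nonlinear in the label are known to arise from batch reuse and extragradient steps (Dandi et al., 2024; Arnaboldi et al., 2024; Lee et al., 2024), from large learning rates (Tsiolis et al., 2025), and from other losses (Joshi et al., 2024). We borrow the idea of extracting all powers of the label from such an update. Our point is that PC inference does this jointly across outputs, which no additive loss can match. Two-phase analyses are standard (e.g. Abbe et al., 2022).

**Lower bounds.** Theorem 4 adapts the gradient-variance method of Shalev-Shwartz et al. (2017) and Shamir (2018), and the comparison with uninformative labels of Abbe & Sandon (2020). Barzilai & Shamir (2026) treat noiseless SGD in more restricted settings.

## A.3 Useful estimates for inference

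Given $\theta$, an example and a field $p$, define $z,\mu,q$ by
$$
\begin{aligned}
z^\ell&=w\cdot\bar x+\frac1L\sum_{k<\ell}V^k\phi(z^k)+\frac\lambda L\sum_{k\le\ell}p^k,\qquad \mu=y-\int a\,\phi(z^L)\,d\rho,\\
q^\ell&=(a\cdot\mu)\,\phi'(z^L)+\frac1L\sum_{\ell\le k<L}\phi'(z^k)\,V^{k*}q^{k+1}.
\end{aligned}\tag{7}
$$
For finite $L$ and $\lambda>0$, the first equation inverts the change of variables $z\mapsto p$ of §2.1. In these coordinates $\mathcal F=\frac12|\mu|^2+\frac\lambda2\|p\|^2$, and the chain rule gives
$$
\nabla_p\mathcal F=\lambda(p-q),\qquad -\nabla_\theta\mathcal F=\big(q^1\bar x,\ q^{\ell+1}\otimes\phi(z^\ell),\ \phi(z^L)\mu\big). \tag{8}
$$
Equilibria are thus the solutions of $p=q$, and there the second expression equals $U$. For $\lambda=0$, the same equations are BP.

For $L=\infty$, normalised sums become integrals over depth in $[0,1]$, and $q^{k+1}$ is read at the same depth as $V^k$. The proofs of Lemmas 1 and 2 apply verbatim.

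**Lemma 1.** *Let $\theta$ be $B$-regular.*

*(i) For every $p$, the solution of Eq. 7 satisfies $|\mu|,|q^\ell|\le K$ everywhere.*

*(ii) Let $(z,\mu,q)$ satisfy each equation of Eq. 7 for $(\theta,p)$ up to a defect of norm at most $r$, with $|\mu|,|q^\ell|\le B$. Let $(\tilde z,\tilde\mu,\tilde q)$ satisfy Eq. 7 exactly for $(\tilde\theta,\tilde p)$, where $\|\Delta\theta\|\le1$ and $\tilde\theta$ need not be regular. Then*
$$
\max_\ell\big(\|\Delta z^\ell\|+\|\Delta q^\ell\|\big)+|\Delta\mu|\le K\big(\|\Delta w\cdot\bar x\|+\|\Delta\theta\|+\lambda\|\Delta p\|+r\big). \tag{9}
$$
*The same holds with supremum norms throughout.*

*(iii) For $\lambda\le c$, the equilibrium for $\theta$ is unique and minimises $\mathcal F$. If $p=q$ and $\tilde p=\tilde q$ in (ii), the corresponding updates satisfy*
$$
\|\mathbb E\tilde U-\mathbb EU\|\le K\big(\|\Delta\theta\|+(\mathbb E r^2)^{1/2}\big), \tag{10}
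$$
*where the expectations are over the example.*

*Proof.* Part (i) follows from the bounds on $\phi,\phi'$ and Grönwall's inequality.

For (ii), let $\delta$ be the bracket on the right of Eq. 9. We have $\frac1L\sum_k\|\Delta V^k\|\le\|\Delta\theta\|$ and $\frac1L\sum_k\|\tilde V^k\|\le B+1$. The identity
$$
\tilde V\phi(\tilde z)-V\phi(z)=\Delta V\phi(\tilde z)+V\big(\phi(\tilde z)-\phi(z)\big)
$$
gives $\|\Delta z^\ell\|\le K\delta+\frac BL\sum_{k<\ell}\|\Delta z^k\|$. Hence $\|\Delta z^\ell\|\le K\delta$ and $|\Delta\mu|\le K\delta$. The two kinds of terms in $\Delta q^\ell$ are
$$
(\tilde a\cdot\Delta\mu+\Delta a\cdot\mu)\phi'(\tilde z)+(a\cdot\mu)\big(\phi'(\tilde z)-\phi'(z)\big),
$$
$$
\phi'(\tilde z)\big(\tilde V^*\Delta q+\Delta V^*q\big)+\big(\phi'(\tilde z)-\phi'(z)\big)V^*q .
$$
The factors $a\cdot\mu$ and $V^*q$ are bounded pointwise. Therefore $\|\Delta q^\ell\|\le K\delta+\frac1L\sum_{k\ge\ell}\|\tilde V^k\|\|\Delta q^{k+1}\|$, and Grönwall's inequality gives Eq. 9. Every step also holds in the supremum norm.

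For (iii), Eq. 9 shows that $p\mapsto q$ is a $\frac12$-contraction in both norms when $\lambda\le c$. It therefore has a unique fixed point. By Eq. 8, $\mathcal F$ is $\frac\lambda2$-strongly convex in $p$. When $\Delta p=\Delta q$, the term $\lambda\|\Delta p\|$ is absorbed into the left side of Eq. 9. Finally, $\mathbb E\bar x\bar x^\top\preceq2I$ gives
$$
\mathbb E\|\Delta w\cdot\bar x\|^2\le2\|\Delta w\|^2,\qquad \|\mathbb E[\Delta p^1\bar x]\|^2\le2\,\mathbb E\|\Delta p^1\|^2 ,
$$
and Eq. 10 follows. ∎

**Proof of Proposition 1.** Uniqueness and minimality are Lemma 1(iii). Regard $\mathcal G=\lambda\mathcal F/L^2$ as a function of $z$ with the layered norm. Its gradient is $\Pi^{-1}\nabla_z\mathcal F=(\lambda/L)d$, where
$$
d^\ell=p^\ell-p^{\ell+1}-\tfrac1L\phi'(z^\ell)V^{\ell*}p^{\ell+1},\qquad d^L=p^L-(a\cdot\mu)\phi'(z^L).
$$
The field $q$ solves the same recursion with $d=0$, so $\|p-q\|\le KL\|d\|$. With stars marking equilibrium values, strong convexity gives
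$$
\tfrac\lambda4\|p-p^*\|^2\le\mathcal F-\mathcal F^*\le\lambda\|p-q\|^2. \tag{11}
$$
Hence $\mathcal G-\mathcal G^*\le KL^2\|\nabla\mathcal G\|^2$.

If $\mathcal F(z)\le\mathcal F(h)$, then $\|e^\ell\|\le K\sqrt{\lambda/L}$, so $V^{\ell*}e^{\ell+1}$ is bounded pointwise. The map $z\mapsto e$ is $K$-Lipschitz. Splitting products as in Lemma 1 then gives $\|\nabla\mathcal G(z')-\nabla\mathcal G(z)\|\le K\|z'-z\|$ for every $z'$.

A step of small constant size $c$ thus lowers $\mathcal G$ by at least $\frac c2\|\nabla\mathcal G\|^2$. It multiplies $\mathcal G-\mathcal G^*$ by at most $1-2c'/L^2$. At the start $p=0$, so $\mathcal F-\mathcal F^*\le K\lambda$. The left side of Eq. 11 finishes the proof. ∎

## A.4 Proof of Theorem 1

**Lemma 2.** *Consider training by Eq. 3 from $V=0$ and $a\in[-1,1]^C$, with any $\lambda$ and any equilibria. If $\|\theta-\theta(0)\|\le B_0$ up to a time $t\le T$, then $\theta(t)$ is $B_1$-regular, where $B_1$ depends only on $B_0,T,C$.*

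*Proof.* We obtain the following bounds in order, with constants depending on $B_0,T,C$.

1. Eq. 7 and Grönwall's inequality give $|\mu|\le K$ and $\|q^\ell\|\le K$.
2. Hence $|\dot a|\le K$, and $\|\dot V^\ell(\cdot,j)\|\le K$ for every $j$. After integration, the same bounds hold for $a$ and $V^\ell(\cdot,j)$.
3. By Cauchy–Schwarz, $|V^{k*}q^{k+1}|\le K$ pointwise, so $|q^\ell|\le K$ pointwise.
4. Hence $|\dot V^\ell|\le K$ pointwise. ∎

**Existence and uniqueness.** Take $B_0=\sqrt{9CT/2}$ and $B=B_1+1$, and choose $\lambda_0$ from Lemma 1(iii). By the supremum version of Eq. 9, $\mathbb EU$ is bounded and locally Lipschitz in the supremum norm on $B$-regular parameters. A unique solution therefore exists for as long as it stays inside that set.

Let $\mathcal J(\theta)=\mathbb E\min_p\mathcal F(p,\theta)$. Evaluate the energy at a nearby $\theta'$ using the equilibrium of $\theta$. Eqs. 8 and 9 give
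$$
\mathcal J(\theta')\le\mathcal J(\theta)-\langle\mathbb EU(\theta),\theta'-\theta\rangle+K\|\theta'-\theta\|^2 .
$$
Summing over fine time partitions yields $\int_0^t\|\dot\theta\|^2\le\mathcal J(\theta(0))\le9C/2$. Thus $\|\theta(t)-\theta(0)\|\le B_0$. By Lemma 2 the solution stays $B_1$-regular, so it extends to time $T$.

**Depth.** For $L=\infty$, Eq. 7 and Lemma 1(i) show that $z$ and $p=q$ are $K$-Lipschitz in depth, pointwise. So is $V$, by integrating its velocity.

Restrict this solution to depths $\ell/L$. It satisfies the depth-$L$ version of Eq. 7 with defects at most $K/L$, and its velocity is within $K/L$ of the corresponding mean update. Eq. 10 and Grönwall's inequality give $\|\vartheta_L-\vartheta_\infty\|\le K/L$ for $L\ge K$. For smaller $L$, the bound holds because the velocities are bounded.

**Width.** Restrict the mean-field equilibrium at time $t$ to the types $\xi_1,\dots,\xi_N$. It satisfies the finite version of Eq. 7 for $\bar\theta(t)$ up to defects. These are bounded by layer averages of terms of the form
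$$
\Big|\frac1N\sum_j\chi(\xi_i,\xi_j)-\int\chi(\xi_i,\cdot)\,d\rho\Big|,\qquad|\chi|\le K .
$$
Each such term has mean square at most $K/N$ over the types. Let $\bar r(t)^2$ be the squared defect averaged over the example. Then $\mathbb E\bar r(t)^2\le K/N$. By Eq. 10, whenever $\|\theta-\bar\theta(t)\|\le1$,
$$
\big\|\mathbb E_{x,y}U(\theta)-\dot{\bar\theta}(t)\big\|\le K\big(\|\theta-\bar\theta(t)\|+\bar r(t)\big).
$$

Put $\Delta_k=\theta_k-\bar\theta(k\eta)$, and let $k_*$ be the first index with $\|\Delta_k\|>1/2$. We have $\|\dot{\bar\theta}\|\le K$. We may assume $K\eta\le1/2$, since otherwise the claim is trivial. For $k\le\min(k_*,T/\eta)$,
$$
\|\Delta_k\|\le\|\Delta_0\|+K\eta\sum_{j<k}\|\Delta_j\|+K\eta+K\int_0^T\bar r+\eta\sum_{j<k}\|\zeta_j\|+\Big\|\eta\sum_{j<k}Y_j\Big\|,
$$
where $Y_j$ is the centred batch noise.

Before $k_*$, the backward recursion gives $\|p^\ell\|\le K$, so $Y_j$ has conditional second moment at most $KD/M$. By Doob's inequality, the maximum of the last term has mean square at most $K\eta D/M$. Grönwall's inequality bounds $\max_{k\le\min(k_*,T/\eta)}\|\Delta_k\|^2$ in expectation by the right side of (b). The minimum in (b) is at most four times this maximum, which proves (b).

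For features and predictions, apply Eq. 9 with $p=\tilde p=0$, so that $z=h$ and $\mu=y-f$. The defects are bounded as above. ∎

**Finite inference.** Suppose the only error comes from stopping inference at pointwise accuracy $c\tau/\sqrt D$ in $p$, with $\tau\le1$. By Eq. 9 this gives $\mathbb E\|\zeta_k\|^2\le\tau^2$.

The proof of Lemma 2 tolerates discrete time and pointwise errors at most 1. The iterates before $k_*$ are therefore regular, with a bound depending only on $T$ and $C$. After decreasing $\lambda_0$, Proposition 1 applies to them. A pointwise error is at most $\sqrt{NL}$ times the layered norm, so $KL^2\log(2NLD/\tau)$ steps suffice.

## A.5 Proof of Theorem 2

At time zero $V=0$, so all layers have the same error $p$. The equilibrium equations become
$$
p=(\alpha\cdot\mu)\,\phi'(\beta+\lambda p),\qquad y=\mu+\int\alpha\,\phi(\beta+\lambda p)\,d\rho . \tag{12}
$$
Thus $\mu$ is a function of $y$ alone, and $|\alpha\cdot\mu|\le3C$. Take $3C\lambda_0<1/e$. The first equation is then a contraction in $p$, so it determines $p$ from $\mu$. The second expresses $y$ as a continuous function of $\mu$. Conditioning on $\mu$ is therefore the same as conditioning on $y$.

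At $\beta=0$, write $r=\lambda\,\alpha\cdot\mu$ and $Z=\lambda p$, so that $Z=r\phi'(Z)$. For $r\ge0$ the solution is $Z=r$. For $r<0$ we have $Z=re^Z$, and Lagrange inversion gives $Z=\sum_{k\ge1}k^{k-1}r^k/k!$, which converges for $|r|<1/e$. This proves Eq. 5.

Since $g(\alpha)=\mathbb E[p\,x]=\mathbb E\big[p\,\mathbb E[x\mid y]\big]$, every $g(\alpha)$ lies in the stated subspace.

Conversely, let $v$ be orthogonal to every $g(\alpha)$. Replace $\alpha$ by $t\alpha$ for $t\in[0,1]$, and compare coefficients of $t$ using Eq. 5. This gives
$$
\mathbb E[(\alpha\cdot\mu)\,v\cdot x]=0,\qquad \mathbb E\big[(\alpha\cdot\mu)^k\mathbf 1_{\{\alpha\cdot\mu<0\}}\,v\cdot x\big]=0\quad(k\ge2).
$$
Using $-\alpha$ as well, together with $\mathbb Ex=0$, we get $\mathbb E[(\alpha\cdot\mu)^k\,v\cdot x]=0$ for all $k\ge0$. Powers of linear forms span the polynomials. These are dense in $L^2$ of the law of $\mu$, because $\mu$ is bounded. Hence $v\cdot\mathbb E[x\mid y]=0$ almost surely.

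For $\lambda=0$, we have $g(\alpha)=\mathbb E[xy^\top]\alpha$ directly.

Finally, while the input weights are zero, $p^1$ is a function of $y$ alone, and it is affine in $y$ when $\lambda=0$. If the relevant space is $\{0\}$, their velocity $\mathbb E[p^1x]$ vanishes. By uniqueness they stay at zero. ∎

## A.6 Proof of Theorem 3

Fix a finite depth $L$. Set
$$
R=K_0\sqrt{\log Q},\qquad T=c_0\gamma^3/R,
$$
where $c_0$ is small and $K_0$ is then chosen large. We use Theorem 1 with horizon 1, so that no constant depends on $T$.

### A.6.1 The learned features

Suppose the first-layer weights have the form $w=(b,mu)$. Then $p$ depends only on $(s,y)$. Since $x-su$ is centred and independent of $(s,y)$, the velocity has the same form. The mean-field solution is therefore that of the one-dimensional problem with input $s$.

**Lemma 3.** *Fix a layer $\ell$, and write its mean-field preactivation at time $T$ as $H_\xi(s)=\beta+\psi_\xi(s)$. Then $\psi_\xi'$ is Lipschitz and*
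$$
|\psi_\xi|\le KT(1+|s|),\qquad|\psi_\xi'|\le KT,\qquad|\psi_\xi''|\le KT^2\ \text{ a.e.}
$$
*The difference $\psi_\xi-\psi_{\xi'}$ obeys the same bounds multiplied by $|\xi-\xi'|$. Moreover,*
$$
|\psi'_{(\alpha,\beta)}(s)-T\,u\cdot g(\alpha)|\le KT(T+|\beta|). \tag{13}
$$

*Proof.* For two types $\xi,\xi'$, let $\delta(t)$ be the largest difference between their values of $a$, their values of $w$, their rows of any $V^k$, and their columns of any $V^k$.

Subtract Eq. 7 at the two types. The integrated fields are common to both, so
$$
\max_k|\Delta z^k|\le K(1+|s|)\delta+\lambda\max_k|\Delta p^k|,\qquad \max_k|\Delta p^k|\le K\big(\delta+\max_k|\Delta z^k|\big).
$$
For small $\lambda_0$, both maxima are at most $K(1+|s|)\delta$. The velocities then differ by at most $K\delta$, and Grönwall's inequality gives $\delta\le K|\xi-\xi'|$.

The velocities are therefore bounded and $K$-Lipschitz in the type. Consequently $b-\beta$, $m$ and $V^k(\xi,\cdot)$ are bounded by $KT$ and are $KT$-Lipschitz in $\xi$. By the supremum version of Eq. 9, the velocities are also $K$-Lipschitz in time. Hence $|m-T\,u\cdot g(\alpha)|\le KT(T+|\beta|)$.

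Now
$$
\psi_\xi(s)=(b-\beta)+ms+\frac1L\sum_{k<\ell}\int V^k(\xi,\xi'')\,\phi\big(h^k(\xi'',s)\big)\,d\rho(\xi'').
$$
Differentiate the forward recursion in $s$ and apply Grönwall's inequality. This shows that $\partial_sh^k$, and hence $\partial_s\phi(h^k)$, is bounded by $KT$ and is $KT^2$-Lipschitz in $s$. The displayed expression is linear in $(b-\beta,m,V^k(\xi,\cdot))$, which gives the bounds on $\psi_\xi$ and on differences. It also gives $|\psi_\xi'-m|\le KT^2$, and so Eq. 13. ∎

### A.6.2 The features approximate every Lipschitz function

Take $\ell=L$, and put $\Phi_\xi=\phi\circ H_\xi$ and $\epsilon_1=\epsilon/(10C)$. The next proof uses the jump of $\phi''$ at zero. Two neurons with nearby biases have second derivatives that differ mainly on a short interval of $s$.

**Lemma 4.** *Let $F$ be scalar and $\Lambda$-Lipschitz, with $|F|\le1$. If $\mathbb E\,r(s)^2\le1$ and $\mathbb E[rF]\ge\epsilon_1$, then $\int\big(\mathbb E[r\Phi_\xi]\big)^2d\rho(\xi)\ge Q^{-K}$.*

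*Proof.* Let $J=[-R,R]$. Let $\nu$ be the signed measure on $J$ with density $r$ relative to the standard Gaussian. Its total variation is at most 1. Define
$$
X(s)=\int(t-s)_+\,d\nu(t),\qquad\nu_0=\nu(J),\qquad\nu_1=X(-R),\qquad\kappa=\max_J|X| .
$$
The function $X$ is 1-Lipschitz, and $\kappa\le2R$. For every $\Psi$ with Lipschitz derivative, Taylor's formula gives
$$
\int\Psi\,d\nu=\nu_0\Psi(-R)+\nu_1\Psi'(-R)+\int_JX\Psi''. \tag{14}
$$
Fix $\alpha$ with $|g(\alpha)|\ge\gamma$, index the features by $\beta$, and let $\iota=\sup_\beta|\int\Phi_\beta\,d\nu|\le2$. We will bound $\kappa$, $\nu_0$ and $\nu_1$ in terms of $\iota$.

*Step 1: zeros.* By Lemma 3, for $s\in J$ the map $\beta\mapsto H_\beta(s)$ has slope in $[\frac12,\frac32]$. It has a unique zero $\beta(s)$, with
$$
|\beta(s)|\le KTR,\qquad|\beta(s)-\beta(s')|\le KT|s-s'| .
$$
Recall that $TR=c_0\gamma^3$. For these values of $\beta$, we have $|H_\beta|\le1$ on $J$. Since $g(\alpha)$ is parallel to $u$, Eq. 13 shows that the derivatives $H_\beta'$ share one sign and satisfy $|H_\beta'|\ge\gamma T/2$. For every $\beta$, we also have $|\Phi_\beta'|\le KT$ and $|\Phi_\beta''|\le KT^2$.

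*Step 2: boundary terms.* Apply Eq. 14 to $\Phi_{\beta(-R)}$. At $-R$ this feature vanishes and has slope at least $\gamma T/2$ in magnitude, which bounds $\nu_1$. Then apply Eq. 14 to $\Phi_{1/2}$, whose value at $-R$ is at least $\frac14$, which bounds $\nu_0$. Together,
$$
|\nu_0|+T|\nu_1|\le\frac K\gamma\big(\iota+T^2R\kappa\big). \tag{15}
$$

*Step 3: a difference of two features.* There is an interval $[s_1,s_2]\subset J$ of length $\delta=\kappa/2\le R$ on which $X$ has constant sign and $|X|\ge\kappa/2$. Let $\beta_j=\beta(s_j)$, so that $|\beta_1-\beta_2|\le KT\delta$. For these two features, almost everywhere on $J$,
$$
\Phi_\beta''=\mathbf 1_{\{H_\beta<0\}}e^{H_\beta}(H_\beta')^2+\phi'(H_\beta)H_\beta'' .
$$
The two indicators differ exactly between $s_1$ and $s_2$. For $\Psi=\Phi_{\beta_1}-\Phi_{\beta_2}$, Lemma 3 therefore gives
$$
|\Psi(-R)|\le KT\delta,\qquad|\Psi'(-R)|\le KT^2\delta,\qquad\Psi''=\pm\mathbf 1_{(s_1,s_2)}e^{H_{\beta_1}}(H_{\beta_1}')^2+O(T^3\delta),
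$$
with a constant sign. Insert these in Eq. 14 and use Eq. 15:
$$
c\gamma^2T^2\delta\kappa\le2\iota+KT\delta\big(|\nu_0|+T|\nu_1|+T^2R\kappa\big)\le K\iota+\frac{KTR}\gamma\,T^2\delta\kappa .
$$
Since $TR/\gamma=c_0\gamma^2$, the last term is absorbed on the left. Therefore
$$
|\nu_1|\le\kappa\le\frac{K\sqrt\iota}{\gamma T},\qquad|\nu_0|\le\frac{K\sqrt\iota}\gamma .
$$

*Step 4: the target.* Let $\tilde F$ be the moving average of $F$ over radius $\epsilon_1/(4\Lambda)$. Then
$$
|F-\tilde F|\le\epsilon_1/4,\qquad |\tilde F|\le1,\qquad |\tilde F'|\le\Lambda,\qquad |\tilde F''|\le4\Lambda^2/\epsilon_1 .
$$
By Cauchy–Schwarz, $\mathbb E[|r|\mathbf 1_{\{|s|>R\}}]\le\sqrt2e^{-R^2/4}\le\epsilon_1/4$. Applying Eq. 14 to $\tilde F$ gives
$$
\frac{\epsilon_1}2\le|\nu_0|+\Lambda\kappa+\frac{8R\Lambda^2\kappa}{\epsilon_1}\le\frac{KR\Lambda^2}{\epsilon_1\gamma T}\sqrt\iota .
$$
Hence $\iota\ge cR^{-4}Q^{-8}$.

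For large $K_0$, the contribution of $|s|>R$ to $\mathbb E[r\Phi_\beta]$ is less than half of this bound. So $\sup_\xi|\mathbb E[r\Phi_\xi]|\ge Q^{-K}$. By Lemma 3, the map $\xi\mapsto\mathbb E[r\Phi_\xi]$ is $K$-Lipschitz on $[-1,1]^{C+1}$. Its magnitude thus exceeds half of its supremum on a set of measure at least $Q^{-K}$, which proves the lemma. ∎

**A readout of polynomial size.** For one coordinate $F$ of the target and $\varrho>0$, let $a^\star\in L^2(\rho)$ minimise
$$
\mathbb E\Big(F-\int a\,\Phi_\xi\,d\rho\Big)^2+\varrho\|a\|^2 ,
$$
and let $r$ be its residual. Optimality gives $\varrho\,a^\star(\xi)=\mathbb E[r\Phi_\xi]$, and so
$$
\mathbb Er^2+\varrho\|a^\star\|^2=\mathbb E[rF]\le1 .
$$
It follows that $\int(\mathbb E[r\Phi_\xi])^2d\rho\le\varrho$ and $|a^\star|\le2/\varrho$.

Take $\varrho$ to be half the bound in Lemma 4. That lemma then forces $\mathbb Er^2\le\mathbb E[rF]<\epsilon_1$. Doing this for each coordinate yields $a^\star:\Omega\to\mathbb R^C$ with
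$$
|a^\star|\le Q^{K_1},\qquad\mathbb E\Big|F-\int a^\star\Phi_\xi\,d\rho\Big|^2\le\epsilon/10. \tag{16}
$$

### A.6.3 The finite network

**First phase.** Take $n_1=\lceil DQ^{K_2}\rceil$ and $\eta=T/n_1$, with $K_2$ to be chosen large. Let $\mathcal E(a)=\mathbb E_x|f(x)-F(s)|^2$ be the error of a readout $a$ on the features obtained after $n_1$ steps.

By Theorem 1, these features differ from $(\Phi_{\xi_i}(s))_{i\le N}$ by at most $K(1/N+\eta D+\tau^2)$ in truncated mean square. Replacing the integral in Eq. 16 by the average over the $\xi_i$ costs at most $KQ^{2K_1}/N$ in mean square.

Take $1/N$, $\eta D$ and $\tau$ to be sufficiently small powers of $Q$. By Markov's inequality, with probability at least $1-\epsilon/2$, the readout $a^\star_i=a^\star(\xi_i)$ has $\mathcal E(a^\star)\le\epsilon/5$ and the current readout $a_0$ has norm at most $K$. We work on this event.

**Second phase.** The recursion is
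$$
a_{k+1}=(I-\eta\hat\Sigma_k)a_k+\eta\hat b_k+\eta\zeta_k .
$$
Here $0\preceq\hat\Sigma_k\preceq4I$ is the batch second moment of the features, and $\hat b_k$ is their batch correlation with $y$, so $\|\hat b_k\|\le K$.

Let $\bar a_k$ be exact gradient descent on $\frac12\mathcal E$ from $a_0$, and put $S=n_2\eta$. For $\eta\le\frac14$, the standard bound for smooth convex functions gives
$$
\mathcal E(\bar a_{n_2})\le\mathcal E(a^\star)+\|a_0-a^\star\|^2/S .
$$
This is at most $\epsilon/4$ for $n_2=\lceil Q^{K_3}/\eta\rceil$, where $K_3$ depends only on $K_1$ and $C$.

Let $a_k'$ follow the batch recursion with the $\zeta_k$ deleted. Each $I-\eta\hat\Sigma_k$ has norm at most 1, so
$$
\|a_{n_2}-a'_{n_2}\|\le\eta\sum_k\|\zeta_k\|,\qquad\|a'_k\|\le KS .
$$
With $\Sigma=\mathbb E\hat\Sigma_k$, we also have $a'_{k+1}-\bar a_{k+1}=(I-\eta\Sigma)(a'_k-\bar a_k)+\eta Y_k$. The $Y_k$ are martingale differences of norm at most $KS$. Consequently,
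$$
\mathbb E\|a_{n_2}-\bar a_{n_2}\|^2\le K(\eta S^3+\tau^2S^2).
$$
Choose $K_2$, and then the exponent $K$ of the theorem, large in terms of $K_3$. With further failure probability at most $\epsilon/2$, we get $\|a_{n_2}-\bar a_{n_2}\|^2\le\epsilon/16$. Hence
$$
\mathcal E(a_{n_2})\le2\mathcal E(\bar a_{n_2})+8\|a_{n_2}-\bar a_{n_2}\|^2\le\epsilon .
$$
Since $1/T\le Q^K$, the total number of steps is at most $DQ^K$. ∎

## A.7 Proof of Theorem 4

**Lemma 5.** *Let $\Psi(x,\varphi)$ take values in a Euclidean space, be $2\pi$-periodic in $\varphi$, and satisfy $\|\Psi\|\le G$. Let $\bar\Psi$ be its mean when $\varphi$ is uniform and independent of $x$. For every $\omega'\ge\omega$,*
$$
\mathbb E_v\big\|\mathbb E_x\Psi(x,\omega'v\cdot x)-\bar\Psi\big\|\le KG\,\delta_* .
$$

*Proof.* Put $\Psi_0=\Psi-\mathbb E_\varphi\Psi$. With $x'$ an independent copy of $x$, the second moment of the norm equals
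$$
\mathbb E_{x,x'}\,\mathbb E_v\big\langle\Psi_0(x,\omega'v\cdot x),\ \Psi_0(x',\omega'v\cdot x')\big\rangle .
$$
Given $x$ and $x'$, the pair $(v\cdot x,v\cdot x')$ is centred Gaussian. Its covariance is the Gram matrix of $x,x'$ divided by $D$. Outside an event of probability $Ke^{-cD}$, this matrix is at least $I/2$.

In that case, expand the joint density of the two phases in a Fourier series. Relative to the uniform law on the torus, it differs from 1 by at most
$$
\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-\omega^2|k|^2/4}\le Ke^{-\omega^2/4}.
$$
Under the uniform law the inner product has mean zero. The second moment is thus at most $KG^2(e^{-\omega^2/4}+e^{-cD})$. Taking square roots proves the lemma. ∎

Define a *null run* in which the learner receives, in place of each batch gradient, its expectation under labels with uniform phases independent of $x$. In case (a), Gaussian noise is still added. The null run is independent of $v$.

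**The null run fails.** Clip its predictor to $[-1,1]^2$, which cannot increase the risk. Apply Lemma 5 to $(f_1(x)-\cos\varphi)^2$ and to $(f_2(x)-\sin\varphi)^2$. Each has mean at least $\frac12$ under a uniform phase. By Markov's inequality, the risk is at most $0.99$ with probability at most $K\delta_*$.

**The true run follows the null run.** At each null query, apply Lemma 5 separately to $\nabla\mathcal L_1$ and $\nabla\mathcal L_2$. The true population gradient differs from the null gradient by at most $KG\delta_*$ in expectation.

In case (a), batch sampling adds at most $2G/\sqrt M$ in expectation. Two Gaussians with covariance $\sigma^2I$ and means at distance $r$ have total variation distance at most $r/(2\sigma)$. Couple the two runs step by step. They disagree with probability at most $KnG(\delta_*+M^{-1/2})/\sigma$, which proves (a).

In case (b), choose $\zeta_k$ so that the learner receives the null gradient whenever this is within $\tau$ of the batch gradient. Otherwise set $\zeta_k=0$. At each step, the population difference exceeds $\tau/2$ with probability at most $KG\delta_*/\tau$.

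For the sampling error we use the inequality of Pinelis (1994). The average of $M$ independent centred Hilbert-space vectors of norm at most $b$ has norm at least $r$ with probability at most $2e^{-Mr^2/(2b^2)}$. Taking $b=4G$ and $r=\tau/2$, and summing over the $n$ steps, proves (b). ∎

## A.8 Proof of Corollary 1

With probability at least $1-2e^{-cD}$, we have $|v|\in[\frac12,2]$. The beat task is then a single-index model with $u=v/|v|$, $F(s)=y$ and $\Lambda=2(\omega+1)$.

Since $\int\alpha\,\phi(\beta)\,d\rho=0$, Eq. 12 gives $\mu=y+O(\lambda)$. Adding Eq. 5 for $\alpha$ and $-\alpha$ cancels the linear term and leaves
$$
u\cdot\big(g(\alpha)+g(-\alpha)\big)=\lambda\,\mathbb E[(\alpha\cdot y)^2s]+O(\lambda^2),
$$
uniformly in $\omega$ and $v$.

Take $\alpha=(1,1)$. Both $y_1^2$ and $y_2^2$ are even in $s$, and $\mathbb E[s\sin(rs)]=re^{-r^2/2}\ge0$ for $r\ge0$. Therefore
$$
\mathbb E[(\alpha\cdot y)^2s]=\mathbb E[2y_1y_2s]\ge|v|e^{-|v|^2/2}\ge\tfrac14 .
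$$
For small $\lambda_0$ we may thus take $\gamma=\lambda/10$. Theorem 3 gives the statement for PC, with a schedule that does not depend on $v$. The statement for BP is Theorem 4 with $\omega^2=D$, after decreasing $c$. ∎
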